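# A Conditional Quadratic Lower Bound for the Coalgebraic Shortest Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coalgebraic Dijkstra algorithm of Sanada, Montacute, Phalakarn and Hasuo solves many optimization problems with a near-linear number of operations on weights. These weights, however, can have linearly many bits. We ask whether their cost can be avoided on a word RAM when only the optimal transitions are required. For the shortest binary tree problem it cannot, assuming the $k$-cycle hypothesis: deciding whether one given transition is optimal takes time $M^{2-o(1)}$ on instances of size $M$, even acyclic ones with unit weights. The algorithm run on long integers is then essentially optimal. The same conditional bound holds for every fixed affine operation with positive rational coefficients and at least two arguments, provided that two distinct finite values can occur. It also covers acyclic Markov decision processes. In contrast, we solve the case of unary affine operations of slope at least one deterministically in time $M^{1+o(1)}$, for rational coefficients of logarithmic length. This case includes shortest paths with interest rates and most reliable paths.

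## 1 Introduction

Dijkstra's algorithm finds shortest paths by freezing states in order of their values. Sanada, Montacute, Phalakarn and Hasuo [1] extend it to the *coalgebraic shortest path problem* (CSPP), in which a functor $G$ describes the transitions and a modality $\sigma\colon G\Omega\to\Omega$ accumulates weights. For expansive modalities they give the running time $O(T'E+V\log V)$. Here $V$ counts states, $E$ counts pairs of a state and a successor, and $T'$ is the cost of evaluating $\sigma$ once.

For shortest paths with short integer weights, $T'$ is constant. This fails for two other instances in [1], the *shortest binary tree problem* and the *shortest path problem (SPP) with interest rate*. In both, a value can double at every step. Values then have $\Theta(V)$ bits, and the algorithm takes quadratic time on sparse inputs.

Long values alone do not make a problem hard, because a choice of optimal transitions has a short description. The SPP with rational weights also has values of linear length, yet a shortest path tree can be found in randomized near-linear time [4]. This leads to two questions.

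1. Can the term $T'E$ be improved if only the optimal transitions are required?
2. Which feature of a modality decides this?

For expansive affine modalities, and under a standard hypothesis, the deciding feature is whether some transition *adds* the values of two successors. Table 1 shows the outcome for instances from [1].

**Table 1.** Word-RAM time to find an optimal transition at every state. The input has size $M$ and its weights are rationals of $O(\log M)$ bits. Starred bounds assume the $k$-cycle hypothesis.

| Problem | Dijkstra applies? | Time |
|---|---|---|
| Reachability, unweighted SPP, widest path, reachability games | Yes | $\tilde O(M)$, as values stay short |
| SPP | Yes | $\tilde O(M)$, randomized [4] |
| SPP with interest rate, most reliable path, dynamic game | Yes | $M^{1+o(1)}$ (Thm. 4.7) |
| Shortest binary tree | Yes | $\tilde O(M^2)$; at least $M^{2-o(1)}$ \* (Thm. 3.7) |
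| Maximum probabilistic reachability | No | at least $M^{2-o(1)}$ \* (Ex. 3.9) |

Our contributions are the following.

1. For every fixed non-degenerate affine modality with an operation of arity at least two, deciding whether one transition is optimal takes time $M^{2-o(1)}$ under the $k$-cycle hypothesis (Thm. 3.7). Under the same hypothesis, $M^\alpha$ significant bits of one value take time $M^{1+\alpha-o(1)}$, for $0<\alpha\le1$. For expansive operations, the Dijkstra algorithm matches both bounds.
2. We give lower bounds from two other hypotheses. The hyperclique hypothesis gives $M^{3/2-o(1)}$ for the same modalities. The Strong Exponential Time Hypothesis (SETH) gives a tight $M^{2-o(1)}$ for an expansive modality with sums and products, on instances whose values have $O(M)$ bits (Prop. 3.10).
3. For expansive unary affine operations with $O(\log M)$-bit coefficients, we implement the algorithm deterministically in time $M\cdot2^{O(\sqrt{\log M})}$ (Thm. 4.7). So the restriction on arity in the lower bound is sharp.

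All our lower bounds are conditional. They apply to arbitrary algorithms, including randomized ones.

**Related work.** The extension of Dijkstra's algorithm to monotone operations that dominate their arguments is due to Knuth [2]. For sums, Chen et al. [3] recently reduced the number of unit-cost operations to $O(M\sqrt{\log M\log\log M})$. They remark that neither their bound nor Knuth's holds on a word RAM, since costs can be exponential. That remark concerns the two algorithms. We know of no earlier superlinear lower bound, conditional or not, for the problem with a one-bit output.

The closest algorithmic work is that of Karczmarz, Nadara and Sokołowski [4], who compare long sums of short fractions. From them we take the plan of §4: work at a hierarchy of precisions, cluster near ties, and sort each cluster. Our additions are the treatment of arbitrary increasing affine maps and a deterministic clustering, modeled on streaming spanners [5]. For sums alone, their randomized bound is better than ours.

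The reduction in §3 uses Kronecker substitution [6], the representation of ReLU networks as differences of tropical polynomials [7], and folding by tent maps [8]. Prop. 3.10 adapts the batch evaluation idea of Williams [9].

**Organization of the paper.** In §2 we fix the problem and the hypotheses. The lower bounds are in §3 and the algorithm is in §4. Full proofs are in the appendices.

**Notations.** Logarithms are binary, and $\tilde O$ hides polylogarithmic factors. A lower bound $M^{c-o(1)}$ means that time $O(M^{c-\varepsilon})$ is impossible for every $\varepsilon>0$. We use a word RAM with words of logarithmic length. Arithmetic, gcds and Chinese remaindering on $K$-bit inputs take time $\tilde O(K)$ [6].

## 2 Preliminaries

### 2.1 Affine modalities

**Definition 2.1 (affine operation).** An *affine operation* of arity $t\ge1$ is a map
$$f(b_1,\dots,b_t)=a+c_1b_1+\dots+c_tb_t$$
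on $[0,\infty]$, with rational $a\ge0$ and $c_i>0$. It is *branching* if $t\ge2$, and *expansive* if every $c_i\ge1$.

Fix a set $\mathcal F$ of operations and a rational final weight $\xi\ge0$. They determine the functor $GX=\coprod_{f\in\mathcal F}X^{\mathrm{arity}(f)}$ and the modality $\sigma(f,\vec b)=f(\vec b)$. We call $(\mathcal F,\xi)$ *non-degenerate* if $f(\xi,\dots,\xi)\ne\xi$ for some $f\in\mathcal F$. Otherwise every finite value equals $\xi$, and the problem is a reachability game.

An *instance* is a finite coalgebra $\gamma\colon X\to\{\mathbf t,\mathbf f\}\times\mathcal P_{\mathrm{fin}}(GX)$. It marks some states as targets and gives each state $x$ finitely many transitions $x\to f(y_1,\dots,y_t)$. Its *size* $M$ is $V=\#X$ plus the total arity of the transitions. Its solution $d$ is the greatest fixed point of the Bellman operator
$$\Phi(d)(x)=\min\Bigl(\{\xi\mid x\text{ is a target}\}\cup\{f(d(y_1),\dots,d(y_t))\mid x\to f(y_1,\dots,y_t)\}\Bigr),$$
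where $\min\emptyset=\infty$. On an acyclic instance this equation defines $d$ by recursion. The *height* of such an instance is the length of a longest path.

**Problem 2.2 (optimal transition problem, OTP).** Given an instance and a transition $x\to f(y_1,\dots,y_t)$, decide whether it is *optimal*, that is, whether $d(x)=f(d(y_1),\dots,d(y_t))$.

We use the form of the Dijkstra algorithm that evaluates a transition when its last successor is frozen.

**Proposition 2.3 (Knuth [2]).** Suppose that every operation is monotone and at least as large as each of its arguments. Then the algorithm computes $d$ with at most one evaluation per transition and $O(M\log M)$ comparisons and other steps. The value $d(x)$ is the least value of a finite run tree from $x$. If it is finite, a tree of height at most $V$ attains it.

Read literally, the definition of a modality in [1] asks for preservation of all infima. Its example $b_0+b_1$ fails this on the pairs $(0,1)$ and $(1,0)$. We follow the examples of [1], which Prop. 2.3 covers.

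**Proposition 2.4.** Let the operations be affine, expansive and of bounded arity, and let $\xi$ and the coefficients have $O(\log M)$ bits. Then $d$ and all optimal transitions can be computed in time $\tilde O(MV)$. For $\beta\ge1$, all values can be approximated with relative error $2^{-\beta}$ in time $\tilde O(M\beta)$.

### 2.2 Hypotheses

All three hypotheses refer to randomized algorithms with bounded error.

- **The $k$-cycle hypothesis** [10]. For every $\varepsilon>0$ there is a $k$ such that $k$-cycles in directed graphs with $m$ edges cannot be detected in time $O(m^{2-\varepsilon})$.
- **The hyperclique hypothesis** [11]. For all $k\ge4$ and $\varepsilon>0$, $k$-cliques in $k$-partite 3-uniform hypergraphs with $n$ vertices per part cannot be detected in time $O(n^{k-\varepsilon})$.
- **SETH.** We use the following consequence [12]. For every $\varepsilon>0$ there is a $c$ such that time $O(n^{2-\varepsilon})$ does not suffice to detect an orthogonal pair between two sets of $n$ vectors in $\{0,1\}^{c\log n}$.

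## 3 The lower bound for branching modalities

An addition of long numbers acts on all their digits at once. We use this to count paths from all sources of a graph simultaneously. We then use the choice between transitions to isolate the one digit that counts cycles.

Fix a non-degenerate $(\mathcal F,\xi)$ with a branching operation. Identifying all its arguments but the first, we write this operation as
$$f(b_0,b_1)=a+c_0b_0+c_1b_1,\qquad\text{and put }\kappa=c_0c_1.$$
Non-degeneracy gives two states $o,o'$ with distinct finite values: a target without transitions, and a state with a single transition into it. We use nothing else about $\mathcal F$ or $\xi$. In particular, $f$ need not be expansive.

### 3.1 Registers

**Definition 3.1 (register).** A *register* is an ordered pair $(x,x')$ of states with finite values. It *holds* the number $d(x)-d(x')$.

The pair $(o,o)$ holds $0$, and exchanging the two states negates the content. Below, we extend an acyclic instance by new states with at most two transitions each. This leaves all earlier values unchanged.

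**Lemma 3.2.** From registers holding $y$ and $y'$, a constant number of new states gives registers holding $\kappa(y+y')$ and $\kappa\max(y,0)$.

A *circuit* has at most two inputs and gates of the forms $y+y'$, $y-y'$ and $\max(y,0)$.

**Lemma 3.3.** Suppose that registers hold the inputs of a circuit with $g$ gates. Then $O(g^2)$ new states, adding height $O(g)$, give registers holding all inputs and gate values multiplied by $\kappa^g$. If $\kappa=1$, then $O(g)$ states suffice.

### 3.2 Reading one digit

**Lemma 3.4 (folding).** A circuit with $O(\lambda)$ gates computes $\operatorname{dist}(y,w\mathbb Z)$ from $(y,w)$, whenever $w>0$ and $0\le y\le2^\lambda w$.

A *layered graph* has disjoint layers $U_0,\dots,U_k$, and its edges go from one layer to the next. Both $U_0$ and $U_k$ are indexed by $0,\dots,n-1$. Let $N_{ij}$ be the number of paths from $i\in U_0$ to $j\in U_k$. We want to know whether $\operatorname{tr}N>0$.

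**Example 3.5.** Let $n=2$, $N_{00}=1$, $N_{01}=2$, $N_{10}=5$ and $N_{11}=3$. Give source $i$ the weight $100^i$ and sink $j$ the weight $100^{1-j}$. One pass of additions through the graph yields the total weight $50402$. Its middle digit in base $100$ is the trace $4$. Folding turns $5.0402$ into $0.0402$, and a shift gives $4.02$.

**Lemma 3.6 (reduction).** Fix $k$. Let $m\ge2$ bound both $n$ and the number of edges of a layered graph. In time $\tilde O(m)$ one can build an acyclic instance of size $\tilde O(m)$ and height $O(n\log m)$, with at most two transitions per state, together with a register. The register holds a positive number if $\operatorname{tr}N>0$, and a negative number otherwise.

### 3.3 The main theorem

**Theorem 3.7 (lower bound).** Fix a non-degenerate $(\mathcal F,\xi)$ with a branching affine operation. The following hold even for acyclic instances with at most two transitions per state.

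1. Under the $k$-cycle hypothesis, the OTP requires time $M^{2-o(1)}$.
2. Let $0<\alpha\le1$ and $\beta=\lceil M^\alpha\rceil$. Under the $k$-cycle hypothesis, approximating one given value $d(x)$ with relative error $2^{-\beta}$ requires time $M^{1+\alpha-o(1)}$.
3. Under the hyperclique hypothesis, the OTP requires time $M^{3/2-o(1)}$.

On these instances $V$ and $E$ are $\Theta(M)$, and $T'=\tilde O(M)$. So, under the $k$-cycle hypothesis, the product $T'E$ in the bound of [1] cannot be lowered by any polynomial factor. For expansive operations, Prop. 2.4 matches items 1 and 2.

### 3.4 Instances of the lower bound

**Example 3.8 (shortest binary tree).** Take $f=1+b_0+b_1$ and $\xi=0$. This is the shortest binary tree problem with all weights equal to one. With $f=b_0+b_1$ and $\xi=1$, the value $d(x)$ is the length of a shortest word generated by the nonterminal $x$ of a grammar in Chomsky normal form. Thm. 3.7 applies to both.

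**Example 3.9 (maximum probabilistic reachability).** Measure a state of a Markov decision process by the least probability of missing the targets. A fair coin toss is then the operation $f=(b_0+b_1)/2$. A target has value $0$ and a dead end has value $1$, so they can serve as $o$ and $o'$. Hence Thm. 3.7(1) and (3) hold for deciding whether an action is optimal in an acyclic process whose only randomness comes from fair coins.

If products are also allowed, a tight bound follows from SETH.

**Proposition 3.10.** Consider the expansive modality on $[1,\infty]$ with $\xi=1$ and operations $b_0+b_1$ and $b_0b_1$. On acyclic instances whose values have $O(M)$ bits, the OTP is solvable in time $\tilde O(M^2)$. Under SETH it requires time $M^{2-o(1)}$ on such instances.

## 4 The Dijkstra algorithm for path-like modalities

When all operations are unary, each number that the algorithm creates is an affine image of one earlier number. We show how to compare such numbers without writing them down.

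Let $n$ bound the number of creations and comparisons, and also the number of numbers. Put
$$\Delta=2^{\lceil\sqrt{\log n}\rceil},\qquad D=4\Delta.$$
Factors polylogarithmic in $n$ are absorbed into $\Delta^{O(1)}$. All numbers below are rationals of $n^{O(1)}$ bits, so their floating-point exponents have $O(\log n)$ bits.

### 4.1 Queries

**Definition 4.1 (size, query).** A map $g(b)=(Ab+B)/A'$ has *size* $K$ if $A,A',B$ are integers with $1\le A,A'\le2^K$ and $|B|\le2^K$. It is *linear* if $B=0$.

A *query of size* $K\ge\log n$ about numbers $(x_u)$ is a triple $(u,v,g)$ with $g$ of size $K$. An *answer* is a floating-point number of $O(K)$ bits that approximates $g(x_u)-x_v$ with relative error at most $2^{-K}$.

An answer gives the exact sign. Inversion preserves size. A composite of $L$ maps of size $K$ has size $L(K+1)$, and balanced multiplication computes it in time $\tilde O(LK)$.

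Our aim is to answer many queries about few numbers by putting only a few, slightly larger, queries to an *oracle*.

### 4.2 Balanced queries

View a query $(u,v,g)$ as an edge from $u$ to $v$ labeled $g$. It may be traversed backward with label $g^{-1}$.

**Definition 4.2 (balanced).** A set of queries is *balanced* if the labels along every closed walk of length at most $D$ compose to the identity.

We maintain *clusters*, each with a *rank* and a *root*. A member $u$ of a cluster $C$ comes with a walk from the root to $u$. We store the composite $\phi_{u,C}$ of this walk, and we define
$$y_{u,C}=\phi_{u,C}^{-1}(x_u).$$
Each cluster keeps its members sorted by $y_{u,C}$, with approximations of the gaps between neighbors.

Every $u$ also has a rank, and one *home* cluster of each rank up to its own. It starts with rank $0$, as the root and only member of its home. It may also be a *guest* of other clusters.

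**Algorithm 1.** Answering a query $(u,v,g)$ from a balanced set.

1. Let $p\in\{u,v\}$ have the smaller rank $i$, and let $p'$ be the other endpoint. Let $C$ be the home of $p'$ of rank $i$.
2. If $p\notin C$, insert $p$ into $C$ as a guest. Its walk is that of $p'$ followed by the new edge.
3. Answer with an approximation of $\operatorname{slope}(\phi_{v,C})\,(y_{u,C}-y_{v,C})$.
4. If $p$ is now a guest of $\Delta$ clusters of rank $i$, promote it as follows.
   - If none of these clusters has a *parent*, create a cluster of rank $i+1$ with root $p$ and make it the parent of all of them. The *link* from this root to the root of a child is the reverse of the walk of $p$ in that child.
   - Choose one of the $\Delta$ clusters, say $C'$, that has a parent. Insert $p$ into that parent, which becomes its home of rank $i+1$. Its walk is the link of $C'$ followed by its walk in $C'$.

**Lemma 4.3.** A balanced set of $J$ queries of size $K$ about $N\le n$ numbers can be answered online in time $(J+N)K\Delta^{O(1)}$, using $N\Delta^{O(1)}$ oracle queries of size $K\Delta^{O(1)}$.

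### 4.3 Arbitrary queries

Approximations of the individual numbers answer every query except the near ties. We would like the near ties to be balanced, but this depends on how nearness is measured.

**Example 4.4.** If $x$ is extremely close to $1$, then $2x-1$ nearly ties with $x$. If $x$ is huge, then $x+1$ nearly ties with $x$ in relative terms. Neither map is the identity.

Both obstacles disappear if errors are measured against the distance from $x$ to the nearest short fraction, capped at $1$. This gives the next lemma.

**Lemma 4.5.** The conclusion of Lem. 4.3 holds for arbitrary queries of size $K$.

### 4.4 Complexity

We implement the oracle recursively, replacing each number by an ancestor from a sparser set.

**Proposition 4.6.** Start with one rational of $O(\log n)$ bits. Consider $n$ online operations, each of which either compares two existing numbers or creates $g(x)$ from an existing $x$ and a map $g$ of size $O(\log n)$. They can be performed deterministically in total time $n\cdot2^{O(\sqrt{\log n})}$.

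The resulting theorem also allows an opponent. Let $\mathcal U$ be the set of expansive unary affine operations. Put $GX=\mathcal P^{\mathrm{ne}}_{\mathrm{fin}}(\mathcal U\times X)$ and $\sigma(S)=\max_{(f,b)\in S}f(b)$. A transition $S$ has arity $\#S$.

**Theorem 4.7.** For this modality, if $\xi$ and all coefficients have $O(\log M)$ bits, all optimal transitions can be found deterministically in time $M\cdot2^{O(\sqrt{\log M})}$.

Singleton transitions give the SPP with interest rate, and slope $1$ gives the dynamic game. The most reliable path problem is obtained by taking reciprocals: $\xi=1$, and an edge of probability $p>0$ becomes $b\mapsto b/p$.

Prop. 2.4, Thm. 3.7 and Thm. 4.7 together give a classification.

**Corollary 4.8 (dichotomy).** Fix a non-degenerate $(\mathcal F,\xi)$, where $\mathcal F$ is a finite set of expansive affine operations. If no operation is branching, the OTP is solvable in time $M^{1+o(1)}$. Otherwise it is solvable in time $\tilde O(M^2)$, and under the $k$-cycle hypothesis it requires time $M^{2-o(1)}$.

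## 5 Conclusion and Future Work

Expansiveness makes the number of weight operations near-linear. For affine modalities, and under the $k$-cycle hypothesis, the word-RAM time then depends on a second property: it is almost linear for paths and quadratic for trees.

We do not know whether the bound for the shortest binary tree problem follows from SETH, nor whether the overhead in Thm. 4.7 can be made polylogarithmic. A classification of piecewise affine modalities would be a natural next step.

## A Proofs for §2

**Proof for Prop. 2.4.** At most $V$ transitions are used to freeze states, and none repeats along a branch of the resulting run trees. So the product of the denominators of $\xi$ and of their coefficients is a common denominator of the frozen values. These values are at most $M^{O(V)}$. Every number therefore has $O(V\log M)$ bits, and Prop. 2.3 gives the first bound.

For the second bound, round every coefficient, sum and product upward to $\beta+c\log M$ significant bits, for a large constant $c$. The rounded operations are monotone and dominate their arguments, so Prop. 2.3 applies to them. Rounding never lowers the value of a run tree. Since all terms are nonnegative, it raises the value of a tree of height at most $V$ by a factor of at most $1+2^{-\beta}$. ∎

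## B Proofs for §3

**Proof for Lem. 3.2.** Let $R=(x,x')$ hold $y$ and let $S=(z,z')$ hold $y'$. New states $u\to f(x,z)$ and $u'\to f(x',z')$ form a register $\mathrm{Lin}(R,S)=(u,u')$ holding $c_0y+c_1y'$. With $O=(o,o)$, the register
$$\mathrm{Lin}\bigl(\mathrm{Lin}(O,R),\mathrm{Lin}(S,O)\bigr)$$
holds $\kappa(y+y')$.

Next, let $u$ have the single transition $f(x,o)$, and let $u'$ have the two transitions $f(x,o)$ and $f(x',o)$. Then $(u,u')$ holds
$$c_0\bigl(d(x)-\min(d(x),d(x'))\bigr)=c_0\max(y,0).$$
Hence $\mathrm{Lin}(O,(u,u'))$ holds $\kappa\max(y,0)$. ∎

**Proof for Lem. 3.3.** Process one gate at a time. Suppose that all quantities computed so far are held with the factor $\kappa^j$. Lem. 3.2 and negation give the next gate value with the factor $\kappa^{j+1}$. Adding $0$ to each earlier quantity gives it the same factor. This costs $O(g)$ states and height $O(1)$ per gate. If $\kappa=1$, the additions of $0$ are unnecessary. ∎

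**Proof for Lem. 3.4.** Compute the numbers $2^jw$ for $j<\lambda$ by doubling. For $j=\lambda-1,\dots,0$, replace $y$ by $|y-2^jw|$, using $|s|=\max(s,0)+\max(-s,0)$. This step maps $[0,2^{j+1}w]$ into $[0,2^jw]$ and preserves the distance to $w\mathbb Z$. At the end $y\in[0,w]$, and the distance is $y-\max(2y-w,0)$. ∎

**Proof for Lem. 3.6.** Put $\ell=k\lceil\log m\rceil$ and $\lambda=\ell+1$. The graph has at most $m^k<2^\lambda$ paths from $U_0$ to $U_k$. One of the registers $(o,o')$ and $(o',o)$ holds a number $e>0$.

*The base.* Let $\zeta=\kappa^s$ if $\kappa\ne1$, and $\zeta=2^s$ if $\kappa=1$. Choose $s=O(\lambda)$ so that
$$z:=\max(\zeta,1/\zeta)\ge2^{\lambda+3}.$$
We can multiply a register by $\zeta$, or by $\zeta/\kappa$, with $O(\lambda)$ states. If $\kappa\neq1$ we repeatedly add $0$, and if $\kappa=1$ we repeatedly double.

*Packing.* Build registers holding $\zeta^ie$ for $i\in U_0$, each from the previous one. For every later vertex, add up the registers of its in-neighbors by a binary tree of depth exactly $\lceil\log m\rceil$, adding $0$ to unpaired registers. A vertex without in-neighbors gets the register $(o,o)$. This takes $O(m\log m)$ states. Every path picks up the factor $\kappa^\ell$, so the register of $j\in U_k$ holds
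$$Y_j=\kappa^\ell e\sum_iN_{ij}\zeta^i.$$
Now build $Z_0=\kappa Y_0$ and $Z_j=\kappa\bigl((\zeta/\kappa)Z_{j-1}+Y_j\bigr)$ for $0<j<n$. The last register holds
$$y=\kappa^{\ell+1}e\sum_{i,j}N_{ij}\zeta^{\,i+n-1-j}=\kappa^{\ell+1}e\sum_{t=0}^{2n-2}C_t\zeta^t.$$
The $C_t$ are integers in $[0,2^\lambda)$, and $C_{n-1}=\operatorname{tr}N$.

If $\zeta<1$, put $w=\kappa^{\ell+1}e$ and $D_t=C_t$. If $\zeta>1$, put $w=\kappa^{\ell+1}e\zeta^{2n-2}$ and $D_t=C_{2n-2-t}$. A register holding $w$ costs $O(n\lambda)$ states. In both cases
$$y/w=\sum_{t=0}^{2n-2}D_tz^{-t},\qquad D_{n-1}=\operatorname{tr}N.$$

*Unpacking.* We maintain registers holding $y$ and $w>0$ such that, after $j$ rounds,
$$y/w=D_j+\tau_j,\qquad \tau_j=\sum_{t>j}D_tz^{j-t}.$$
Here $0\le\tau_j\le2^\lambda/(z-1)\le1/4$. Thus $0\le y\le2^\lambda w$ and $\operatorname{dist}(y,w\mathbb Z)=\tau_jw$.

By Lem. 3.3 and Lem. 3.4, $O(\lambda^2)$ states replace $(y,w)$ by a positive multiple of $(\tau_jw,w)$. Then multiply the first register by $\zeta$ if $\zeta>1$, and the second by $\zeta$ if $\zeta<1$. The ratio becomes $z\tau_j=D_{j+1}+\tau_{j+1}$, as required.

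After $n-1$ rounds, $y/w\ge1$ if $\operatorname{tr}N>0$, and $y/w\le1/4$ otherwise. Lem. 3.3 gives a register holding a positive multiple of $2y-w$, which has the required sign.

In total we used $O(m\log m+n\lambda^2)$ states and height $O(n\lambda)$. The construction only writes down transitions and computes none of the values. ∎

**Proof for Thm. 3.7.** Let $(x,x')$ be the register of Lem. 3.6. Add a state with the two transitions $f(x,o)$ and $f(x',o)$. Exactly one of them is optimal, and it is the second if and only if $\operatorname{tr}N>0$. Error probabilities below are reduced by repetition. We may assume $\varepsilon\le1/2$.

(1) We use color-coding [13]. Given a directed graph with $m$ edges, delete isolated vertices and color the others at random with $0,\dots,k-1$. Keep only the edges from color $i$ to color $i+1\bmod k$. Let $U_i$ be color class $i$, and let $U_k$ be a copy of $U_0$ that receives the edges entering color $0$.

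A path from a vertex of $U_0$ to its copy is a $k$-cycle. Conversely, a fixed $k$-cycle gives such a path with probability at least $k^{-k}$. So an $O(M^{2-\varepsilon})$ algorithm for the OTP detects $k$-cycles in time $\tilde O(m^{2-\varepsilon})$ for every fixed $k$. This contradicts the hypothesis.

(2) Split the indices of $U_0$ into batches of at most $n'=\lceil m^\alpha/\log^2m\rceil$ elements. There are $\tilde O(m^{1-\alpha})$ batches. For each, keep only its vertices in $U_0$ and $U_k$, apply Lem. 3.6, and pad the instance so that $M\ge m$. The height is $h=O(n'\log m)=o(m^\alpha)$.

Let $q$ be a common denominator of $d(o)$, $d(o')$ and the coefficients of $f$. By induction on height, every value lies in $q^{-h-1}\mathbb Z$ and is at most $2^{O(h)}$. For large $m$, approximations of $d(x)$ and $d(x')$ with relative error $2^{-\beta}$ therefore reveal which is larger. An $O(M^{1+\alpha-\varepsilon})$ algorithm then detects $k$-cycles in time $\tilde O(m^{2-\alpha}+m^{2-\varepsilon})$ for every fixed $k$.

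(3) We use the sliding-window construction of [11]. Let $k=3j$ with $j\ge2$, and arrange the $k$ parts of the hypergraph cyclically. Any three parts leave a gap of at least $j-1$ parts, so they lie in a window of $2j+1$ consecutive parts.

Let $U_i$ consist of the cliques with one vertex in each of the parts $i,\dots,i+2j$, taken modulo $k$. Join members of consecutive layers if they agree on their common parts. A path from a member of $U_0$ to its copy in $U_k$ selects one vertex in each part, and every triple of these vertices is checked in some layer. Hence $\operatorname{tr}N>0$ exactly when there is a $k$-clique.

With $n$ vertices per part, the graph has size $O(n^{2j+2})$ and can be built in that time. An $O(M^{3/2-\varepsilon})$ algorithm thus detects $k$-cliques in time $\tilde O(n^{3j+3-2j\varepsilon})$. For large $j$ this is $O(n^{k-1})$. ∎

**Proof for Prop. 3.10.** The upper bound follows from Prop. 2.3.

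For the lower bound, let $S,S'\subseteq\{0,1\}^r$ have $n$ elements each, with $r=c\log n$. Choose distinct primes $p_s>n$ of $O(\log n)$ bits for $s\in S$, and let $\Pi$ be their product. By Chinese remaindering, compute integers $\Psi_1,\dots,\Psi_r\in[1,\Pi]$ with $\Psi_j\equiv1-s_j\pmod{p_s}$ for all $s\in S$. Put
$$Y=\sum_{s'\in S'}\ \prod_{j:\,s'_j=1}\Psi_j .$$
The residue of $Y$ modulo $p_s$ is the number of vectors in $S'$ orthogonal to $s$. So an orthogonal pair exists if and only if $\Pi\nmid Y$.

Take $\lambda=O(rn\log n)$ with $Y\le2^\lambda$. Starting from a target of value $1$, doubling and adding give states with values $\Pi$ and $\Psi_j$. Sums and products then give a state with value $Y$. This takes $O(\lambda)$ states. A state with value $b$ yields the register $(b+1,1)$, which holds $b$.

The operation $b_0+b_1$ has $\kappa=1$. By Lem. 3.3 and Lem. 3.4, $O(\lambda)$ further states give a register holding $2\operatorname{dist}(Y,\Pi\mathbb Z)-1$. This number is nonzero, and it is positive exactly when an orthogonal pair exists. We finish with a two-transition state as in the previous proof. The instance has size $M=\Theta(\lambda)=\tilde O(n)$, its values have $O(\lambda)$ bits, and it is built in time $\tilde O(n)$. ∎

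## C Proofs for §4

**Proof for Lem. 4.3.** We analyze Algo. 1.

*Ranks.* A cluster of rank $i+1$ has $\Delta$ children, and a cluster has at most one parent. So there are at most $N/\Delta^i$ clusters of rank $i$. Since $\Delta^{\log\Delta}\ge n$, every rank satisfies $2^i\le\Delta$. At each rank, a number has one home and is a guest at most $\Delta$ times. The total number of insertions is thus $N\Delta^{O(1)}$.

*Walks.* Put $R_i=2^{i+1}-2$. We claim that in a cluster of rank $i$, a member whose home it is has a walk of length at most $R_i$. Guests then have walks of length at most $R_i+1$, and the cluster's link has length at most $R_i+1$. The claim is clear for $i=0$. Step 4 produces walks of length at most $2(R_i+1)=R_{i+1}$, which proves it by induction. All stored maps therefore have size $O(DK)$.

*Correctness.* In Step 3, consider the closed walk from the root of $C$ to $u$, along the new edge to $v$, and back to the root. Its length is at most $2R_i+2\le D$. Dropping the subscript $C$, balance gives $g\phi_u=\phi_v$. Hence
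$$g(x_u)-x_v=\phi_v(y_u)-\phi_v(y_v)=\operatorname{slope}(\phi_v)\,(y_u-y_v).$$

*Sorted lists.* For any two members $u,w$ of a cluster,
$$y_u-y_w=\bigl(\phi_w\phi_u^{-1}(x_u)-x_w\bigr)/\operatorname{slope}(\phi_w).$$
So one oracle query of size $O(DK)$ gives the sign of this difference and $4K$ significant bits of it. Keep each cluster in a balanced search tree. An insertion uses $O(\log n)$ oracle queries to find the position and the two new gaps.

Store floating-point sums of gaps in the tree nodes. The number $|y_u-y_v|$ is a sum of consecutive gaps, and we obtain it from $O(\log n)$ stored sums. All terms are nonnegative, so no cancellation occurs. Since $K\ge\log n$, working with $O(K)$ bits gives relative error at most $2^{-K}$ in the answer. Each query and each insertion takes time $K\Delta^{O(1)}$. ∎

For Lem. 4.5, put
$$H=2DK,\qquad P=2H,\qquad Q=P+K+6.$$
Let $\mathcal G$ be the group of increasing rational affine maps, or its subgroup of linear maps. Call numbers $\delta_u\ge0$ *margins* for $\mathcal G$ if
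$$|h(x_u)-x_u|\ge2^{-H-1}\delta_u$$
for every $u$ and every non-identity $h\in\mathcal G$ of size $H$.

**Lemma C.1 (filter).** Fix margins for $\mathcal G$, and consider queries $(u,v,g)$ of size $K$ with $g\in\mathcal G$. For each query, write $t=g(x_u)-x_v$ and $\delta=\max(\delta_u,\delta_v)$. Suppose that we have $\tilde\delta\in[\delta/2,2\delta]$ and a number $\tilde t$ with
$$|\tilde t-t|\le2^{-Q}(|t|+\delta).\tag{1}$$
If $|\tilde t|\ge2^{-P-2}\tilde\delta$, then $\tilde t$ has relative error at most $2^{-K-1}$, so rounding it gives an answer. The remaining queries form a balanced set.

*Proof.* Let $\eta=|\tilde t-t|$. In the first case $\delta\le2^{P+3}(|t|+\eta)$. Then (1) gives $\eta\le2^{-Q}|t|+2^{-K-3}(|t|+\eta)$, and hence $\eta\le2^{-K-1}|t|$.

For a remaining query, $\delta>0$ and $|\tilde t|<2^{-P-1}\delta$. Then (1) gives $|t|\le2^{-P}\delta$.

Take a closed walk of length at most $D$ made of such queries. Changing its starting point conjugates its composite, so we may start at a vertex $w$ whose margin is largest on the walk. Then $\delta_w>0$, and the composite $h\in\mathcal G$ has size $H$.

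A step from $p$ to $p'$ with label $g'$ satisfies $|g'(x_p)-x_{p'}|\le2^{K-P}\delta_w$. The factor $2^K$ accounts for backward edges. The later steps enlarge this error by a factor of at most $2^{(D-1)K}$. Therefore
$$|h(x_w)-x_w|\le D\,2^{DK-P}\delta_w<2^{-H-1}\delta_w.$$
By the definition of margins, $h$ is the identity. ∎

**Proof for Lem. 4.5.** By Lem. C.1 and Lem. 4.3, it suffices to supply margins and the estimates $\tilde t,\tilde\delta$ within the stated resources. Note that the oracle query $(u,u,\,b\mapsto2b-\rho)$ approximates $x_u-\rho$.

*Linear queries.* The numbers $\delta_u=|x_u|$ are margins for linear maps, because $|A/A'-1|\ge2^{-H}$ when $A\ne A'$. When $x_u$ first appears, we obtain $Q+K+O(1)$ bits of it from the oracle. These bits give $\tilde\delta$ and an estimate satisfying (1). This proves the lemma for linear queries, of any size.

*Short fractions.* Let $\mathcal R$ be the set of fractions whose numerator and denominator have absolute value at most $2^H$. Distinct elements of $\mathcal R$ differ by at least $2^{-2H}$. When $x_u$ first appears, we find a rational $x_u^*$ of $O(H)$ bits with
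$$|x_u-x_u^*|\le2\operatorname{dist}(x_u,\mathcal R).\tag{2}$$
To do so, first obtain $5H$ bits of $x_u$. If the approximation has absolute value at least $2^{H+2}$, then $x_u^*=0$ satisfies (2). Otherwise round it to a multiple $\tilde x$ of $2^{-4H}$, so that $|\tilde x-x_u|\le2^{-3H}$. There are two cases.

- Some $\rho\in\mathcal R$ satisfies $|\rho-\tilde x|\le2^{-2H-2}$. Then $\rho$ is the element of $\mathcal R$ nearest to $x_u$, and we put $x_u^*=\rho$. By Legendre's criterion, $\rho$ is the last continued-fraction convergent of $\tilde x$ with denominator at most $2^H$. That convergent can be computed in time $\tilde O(H)$ [14].
- There is no such $\rho$. Then $\operatorname{dist}(x_u,\mathcal R)\ge2^{-2H-2}-2^{-3H}\ge2^{-3H}$, and we put $x_u^*=\tilde x$.

We also obtain $Q+K+O(1)$ bits of $r_u=x_u-x_u^*$ from the oracle.

*Margins.* Put $\delta_u=\min(1,|r_u|)$, and let $h(b)=(Ab+B)/A'$ be a non-identity map of size $H$. If $A=A'$, then $|h(x_u)-x_u|\ge2^{-H}$. Otherwise the fixed point $B/(A'-A)$ of $h$ lies in $\mathcal R$, and (2) gives
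$$|h(x_u)-x_u|\ge2^{-H}\operatorname{dist}(x_u,\mathcal R)\ge2^{-H-1}\delta_u.$$
So these are margins for all affine maps. The stored approximations of $r_u$ and $r_v$ give $\tilde\delta$.

*Estimates.* Let $g(b)=a+cb$. If the approximations of $|r_u|$ and $|r_v|$ are both at most $1$, then $|r_u|,|r_v|\le2\delta$. We use
$$t=\bigl(g(x_u^*)-x_v^*\bigr)+c\,r_u-r_v.$$
The first term is an explicit rational of $O(H)$ bits. Each term has absolute value at most $|t|+2^{K+2}\delta$. Evaluating each to $Q+K+O(1)$ bits gives (1).

Otherwise $\delta\ge1/2$, and we use
$$t=(cx_u-x_v)+a.$$
Both terms have absolute value at most $|t|+2^K$. We obtain $Q+K+O(1)$ bits of the first from a separate copy of the structure for linear queries, run with size $O(H)$. This again gives (1).

Each number causes $\Delta^{O(1)}$ oracle queries on average, all of size $K\Delta^{O(1)}$. Each query takes amortized time $K\Delta^{O(1)}$. ∎

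**Proof for Prop. 4.6.** The numbers form a growing rooted tree, whose edges carry maps of size $K_0=\Theta(\log n)$. For a constant $c$ chosen below, put $L_i=\Delta^{ci}$ and $K_i=K_0L_i$. *Level* $i$ answers queries of size $K_i$ about arbitrary nodes. A comparison is a query to level $0$ with the identity map.

The first level with $L_i\ge n$ composes the maps from the root and computes exactly. This takes time $\tilde O(K_i)$ per query.

At an earlier level, the *landmark* of a node of depth $\tau$ is its ancestor of depth
$$\max\bigl(0,(\lfloor\tau/L_i\rfloor-1)L_i\bigr).$$
It is fewer than $2L_i$ steps away. Every landmark other than the root has a path of $L_i$ nodes directly below it, and these paths are disjoint for distinct landmarks. So at most $N_i=1+n/L_i$ landmarks ever occur.

Given a query $(u,v,g)$, walk up to the landmarks $u'$ and $v'$. Compose the maps along the way to get $x_u=\phi(x_{u'})$ and $x_v=\psi(x_{v'})$. Then
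$$g(x_u)-x_v=\operatorname{slope}(\psi)\bigl(\psi^{-1}g\phi(x_{u'})-x_{v'}\bigr).$$
In time $\tilde O(K_i)$ we have reduced the query to one of size $O(K_i)$ about landmarks. We answer it by Lem. 4.5, with level $i+1$ as the oracle. The oracle queries have size $K_i\Delta^{O(1)}$, where the exponent does not depend on $c$. We choose $c$ so that this is at most $K_{i+1}$.

Level $0$ receives at most $n$ queries. Level $i\ge1$ receives at most $N_{i-1}\Delta^{O(1)}$ queries, however many level $i-1$ received. Since $L_{i-1}<n$, its total time is
$$N_{i-1}K_i\Delta^{O(1)}=n\Delta^{O(1)}.$$
There are $O(\log n)$ levels, so the total time is $n\cdot2^{O(\sqrt{\log n})}$. ∎

**Proof for Thm. 4.7.** The modality is monotone and dominates its arguments, so Prop. 2.3 applies. Represent finite values by the numbers of Prop. 4.6, starting from $\xi$, and treat $\infty$ symbolically. To evaluate a transition $S$, create $f(d(y))$ for each $(f,y)\in S$ and select the largest. At the end, compare the value of every transition with the value of its state. In total there are $n=O(M\log M)$ creations and comparisons, and Prop. 4.6 gives the bound. ∎
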